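# ADMISSIBLE EXPONENTS FOR PARAMETRICALLY GUIDED NONPARAMETRIC REGRESSION ESTIMATORS

Claude

*Autonomous unpublished manuscript*

□ *In this article we ask whether the guided local linear estimators of Martins-Filho, Mishra, and Ullah (2008), which are indexed by an exponent, can be ranked without knowing the regression function. We compare leading terms of mean integrated squared error, for a smooth, positive, nonconstant guide $g$ on a smooth compact domain. If the error of the guide is unrestricted, no two exponents can be ranked. Suppose instead that the error vanishes in level and slope at the boundary. With one regressor, a four-parameter adjustment achieves this for every twice continuously differentiable regression. We then determine exactly when one exponent is best for all regressions. With one regressor and unweighted loss, this happens if and only if a Box–Cox transform of $g$, with some parameter $\lambda$, is linear and $(\max g/\min g)^{|\lambda|}\le e^{2\pi}$. The best exponent is $\lambda$. With two or more regressors it never happens. Under the same boundary condition and loss, we find all admissible exponents for Box–Cox guides in every dimension.*

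**Keywords** Admissibility; Bias reduction; Box–Cox transformation; Parametric guide.

**JEL Classification** C13; C14.

## 1. INTRODUCTION

A rough parametric model can reduce the bias of a kernel estimator while leaving its asymptotic variance unchanged. Hjort and Glad (1995) developed this idea for densities. In regression, Glad (1998) corrects the parametric fit multiplicatively, and Rahman and Ullah (2002) correct it additively. Martins-Filho, Mishra, and Ullah (2008), henceforth MMU, placed both corrections in the class

$$\hat m(x,\alpha)=\hat g(x)+\sum_{i=1}^n w_i(x)\,\big(y_i-\hat g(x_i)\big)\left(\frac{\hat g(x)}{\hat g(x_i)}\right)^{\alpha},\qquad \alpha\in\mathbb R. \tag{1}$$

Here $\hat g$ is the fitted guide and the $w_i(x)$ are the local linear (LL) weights. The additive correction is $\alpha=0$ and Glad's is $\alpha=1$. Let $m$ be the regression function, $g$ the limit of $\hat g$, and $r=m-g$ the residual. The members of the class share one asymptotic variance, so on $[a,b]$ they are ranked by the integrated squared bias constant

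$$J_\alpha(r)=\int_a^b\big(g^\alpha(g^{-\alpha}r)''\big)^2dx .$$

The literature treats the best exponent as a feature of the unknown regression. MMU obtain it from a cubic equation involving $m$, $m'$, and $m''$, and leave its uniqueness open. Fan et al. (2009) extend the class to quasi-likelihood and select the exponent by plug-in or cross-validation. In the related class of density estimators of Naito (2004), the best index is a ratio of two functionals of the unknown density. Lee et al. (2020) improve on the unguided estimator whatever the parametric model, by fitting the guide in a metric suited to the bias, but their result does not order the exponents.

We ask a question that comes before selection, and that we have not seen raised. *Which exponents are admissible, and can one of them be best for every regression function?* Two examples suggest that the guide alone may decide the matter.

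**Example 1.** Let $g(x)=x$, $a>0$, and $v=r/x$. Since $r''=xv''+2v'$,

$$J_0(r)-J_1(r)=2\int_a^b (v')^2dx+2\big[x(v')^2\big]_a^b .$$

Apart from the end terms, this linear guide favors the multiplicative correction, whatever $m$ may be.

**Example 2.** Let $g(x)=e^x$. If $r$ and $r'$ vanish at $a$ and $b$, integration by parts gives

$$J_\alpha(r)-J_0(r)=2\alpha^2\int_a^b (r')^2dx+\alpha^4\int_a^b r^2dx .$$

This exponential guide favors the additive correction over every other member of the class.

We show that the end terms prevent any ranking, for every guide and in every dimension (Theorem 1). Our main result characterizes the guides and loss weights that have a uniformly best exponent once the end terms are removed (Theorem 2). For a linear guide and unweighted loss, Glad's exponent is uniformly best exactly when the guide varies by a factor of at most $e^{2\pi}\approx535.5$.

For other monotone guides the admissible exponents are governed by a local Box–Cox parameter (Theorem 3). With several regressors there is no best exponent, and the admissible set is unbounded (Theorem 4). Finally, with one regressor the end terms can be removed using the data, so the ranking has consequences for regressions that satisfy no boundary condition (Theorem 5).

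Our tools are classical. Expanding the square of a conjugated differential operator is the basic step in Carleman estimates (Hörmander, 1963, Ch. 8). We combine it with Rellich's identity, Liouville's change of variable, and Wirtinger's inequality. For power weights, this change of variable is familiar from work on Rellich inequalities (e.g., Caldiroli and Musina, 2012).

Section 2 defines the estimators and their ordering. Section 3 states the results, Section 4 applies them to common guides, and Section 5 concludes. Proofs are in the Appendix.

## 2. THE CLASS OF ESTIMATORS

Let $y_i=m(x_i)+\varepsilon_i$, with $E(\varepsilon_i\mid x_i)=0$ and $x_i\in G\subset\mathbb R^D$. Squared error is integrated over $G$ against a weight $\omega$. We use a spherically symmetric kernel $K$ with marginal variance $\sigma_K^2$ and a scalar bandwidth $h_n$. The leading bias of (1) with guide $g$ is then $\frac12h_n^2\sigma_K^2B_\alpha r$, where

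$$B_\alpha r=g^\alpha\Delta(g^{-\alpha}r),\qquad\text{and we put}\qquad J_\alpha(r)=\int_G(B_\alpha r)^2\,\omega\,dx. \tag{2}$$

This is the LL bias of Ruppert and Wand (1994) for the regressand $(y_i-g(x_i))/g(x_i)^\alpha$, multiplied by $g^\alpha$. For $D=1$ and $\omega\equiv1$, $J_\alpha$ is criterion (14) of MMU, in the form used by Fan et al. (2009). It orders the leading terms of mean integrated squared error both at a common bandwidth and at each estimator's own optimal bandwidth.

Fix a linear space $\mathcal E$ of residuals. We say that $\gamma$ is *at least as good as* $\alpha$ if $J_\gamma(r)\le J_\alpha(r)$ for all $r\in\mathcal E$. If the inequality is also strict for some $r$, then $\gamma$ *dominates* $\alpha$. An exponent is *admissible* if no exponent dominates it, and *uniformly best* if it is at least as good as every exponent.

We consider two spaces. Given integrable functions $s_1,\dots,s_k$, with $k\ge0$, the first is

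$$\mathcal R=\Big\{r\in C^2(G):\int_G rs_j\,dx=0,\ j=1,\dots,k\Big\}.$$

A fixed guide corresponds to $k=0$. For a guide that is linear in its parameters and fitted by least squares, the constraints are the population normal equations. The second space consists of the *anchored* residuals,

$$\mathcal R_0=\{r\in C^2(G): r=0\text{ and }\nabla r=0\text{ on }\partial G\}.$$

When $G=[a,b]$, any residual can be anchored. Let $\mathcal H\subset C^2(G)$ be a four-dimensional space with $\mathcal H\cap\mathcal R_0=\{0\}$, such as the cubic polynomials. Exactly one $H\in\mathcal H$ has the same level and slope as $r$ at $a$ and $b$. We call it the *anchor*. Given an estimate $\hat H$, define

$$\hat m_H(x,\alpha)=\hat g(x)+\hat H(x)+\sum_{i=1}^n w_i(x)\big(y_i-\hat g(x_i)-\hat H(x_i)\big)\left(\frac{\hat g(x)}{\hat g(x_i)}\right)^{\alpha}. \tag{3}$$

Theorem 5 shows that the bias constant of (3) is $J_\alpha(r-H)$. For a fixed guide, $r-H$ ranges over all of $\mathcal R_0$ as $m$ ranges over $C^2(G)$. The same is true for a least squares line with a cubic anchor: given $r_0\in\mathcal R_0$, take $r$ to be $r_0$ minus its population least squares line. In both cases, ranking exponents on $\mathcal R_0$ is the same as ranking the estimators (3) over all regressions with the given guide.

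## 3. ASYMPTOTIC PROPERTIES

### 3.1. Unanchored Residuals

**Assumption A1.** 1. $G$ is the closure of a bounded connected open subset of $\mathbb R^D$ with $C^\infty$ boundary and outward unit normal $\nu$, so that $G=[a,b]$ when $D=1$; 2. $g$ and $\omega$ are positive and $C^\infty$ on $G$; 3. $g$ is not constant.

Define

$$\phi_\alpha=\tfrac12\ln\omega+\alpha\ln g,\qquad S_\alpha=\nabla^2\phi_\alpha+\nabla\phi_\alpha\nabla\phi_\alpha^\top-\tfrac12|\nabla\phi_\alpha|^2I .$$

Any ranking of two exponents forces pointwise inequalities between these quantities.

**Lemma 1.** *Assume A1.*

*(a) If $\gamma$ is at least as good as $\alpha$ on $\mathcal R_0$ or on $\mathcal R$, then $S_\alpha-S_\gamma$ is positive semidefinite throughout $G$.*

*(b) If $\gamma$ is at least as good as $\alpha$ on $\mathcal R$, then $\partial_\nu(\phi_\gamma-\phi_\alpha)\ge0$ on $\partial G$.*

The two conditions turn out to be incompatible.

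**Theorem 1.** *Assume A1. For any $\gamma\ne\alpha$ there is an $r\in\mathcal R$ with $J_\alpha(r)<J_\gamma(r)$. In particular, every exponent is admissible on $\mathcal R$.*

### 3.2. Anchored Residuals with One Regressor

Let $D=1$. When $g'$ has no zero in $G$, put

$$P=\frac{g}{g'},\qquad \lambda=P'-\frac{P\omega'}{2\omega},\qquad \kappa=\frac{(P')^2-2PP''}{4},\qquad \Lambda=\ln\frac{\max_G g}{\min_G g}. \tag{4}$$

For $\omega\equiv1$ we have $\lambda(x)=1-g(x)g''(x)/g'(x)^2$. This is the parameter of the Box–Cox (1964) transformation that removes the curvature of $g$ at $x$.

We use $t=\ln g(x)$ as a coordinate. It ranges over an interval $T$ of length $\Lambda$, and a dot denotes $d/dt$.

**Lemma 2.** *Assume A1 with $D=1$, and that $g'$ has no zero in $G$. For $r\in\mathcal R_0$, regard $z=\omega^{1/2}|P|^{-3/2}r$ and $\beta=\alpha-\lambda$ as functions of $t$. Then*

$$J_\alpha(r)=\int_T\big((\partial_t-\beta)^2z-\kappa z\big)^2dt, \tag{5}$$

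$$\frac14\frac{\partial J_\alpha(r)}{\partial\alpha}=\int_T\Big\{\beta\dot z^2+\Big(\beta(\beta^2-\kappa-2\dot\lambda)-\tfrac12\dot\kappa\Big)z^2\Big\}dt. \tag{6}$$

We can now state our main result.

**Theorem 2.** *Assume A1 with $D=1$, and compare exponents on $\mathcal R_0$.*

*(a) A uniformly best exponent exists if and only if $g'$ has no zero in $G$, the functions $\lambda$ and $\kappa$ are constant, and $\kappa\Lambda^2\le\pi^2$. In that case $J_\lambda(r)<J_\alpha(r)$ for all $\alpha\ne\lambda$ and all nonzero $r\in\mathcal R_0$.*

*(b) If $g'$ has no zero in $G$ and $\lambda,\kappa$ are constant, then*

$$J_\alpha(r)-J_\lambda(r)=(\alpha-\lambda)^2\int_T\Big\{2\dot z^2+\big((\alpha-\lambda)^2-2\kappa\big)z^2\Big\}dt, \tag{7}$$

*and the admissible exponents form the interval $[\lambda-\delta,\lambda+\delta]$, where $\delta=\max(\kappa-\pi^2/\Lambda^2,0)^{1/2}$.*

The conditions are easy to check. Since $\kappa'=-PP'''/2$, the function $\kappa$ is constant exactly when $g/g'$ is a polynomial of degree at most two. The function $\lambda$ equals a constant $\lambda_0$ exactly when $\omega$ is proportional to $P^2g^{-2\lambda_0}$.

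We call $g$ a *Box–Cox guide with parameter $\lambda$* if $g(x)=(\theta_1+\theta_2^\top x)^{1/\lambda}$ with $\lambda\neq0$, or $g(x)=\exp(\theta_1+\theta_2^\top x)$ with $\lambda=0$.

**Corollary 1.** *Assume A1 with $D=1$ and $\omega\equiv1$. A uniformly best exponent on $\mathcal R_0$ exists if and only if $g$ is a Box–Cox guide whose parameter satisfies*

$$\left(\frac{\max_G g}{\min_G g}\right)^{|\lambda|}\le e^{2\pi}.$$

*That exponent is $\lambda$. For a Box–Cox guide that violates the inequality, $\alpha$ is admissible if and only if $(\alpha-\lambda)^2\le\lambda^2/4-\pi^2/\Lambda^2$.*

When $\lambda$ varies, it still locates the admissible exponents.

**Theorem 3.** *Assume A1 with $D=1$, and that $g'$ has no zero in $G$. Let $\mathcal A$ be the set of exponents admissible on $\mathcal R_0$. Put $A=\max\{0,\max_T(\kappa+2\dot\lambda)\}$ and $\tau=2\Lambda/\pi$.*

*(a) $\mathcal A$ is bounded and contains $[\min\lambda,\max\lambda]$.*

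*(b) If $A\Lambda^2\le\pi^2$, then $J_\alpha(r)$ is strictly convex in $\alpha$ for every nonzero $r\in\mathcal R_0$. Moreover, $\mathcal A$ is a compact interval, the closure of the set of minimizers of these functions.*

*(c) If $\lambda$ is monotone, $|\dot\kappa|\le M|\dot\lambda|$ on $T$ for a constant $M\ge0$, and $A\tau^2+M\tau\le1$, then $\mathcal A=[\min\lambda,\max\lambda]$.*

*The uniqueness of the optimal exponent:* Footnote 9 of MMU leaves strict convexity in $\alpha$ open. For anchored residuals, Box–Cox guides, and unweighted loss, $e^{2\pi}$ is the exact threshold for this property too. Up to the threshold, Theorem 3(b) gives strict convexity. Beyond it, some residuals have $\int\dot z^2<\kappa\int z^2$, and (7) then has exactly two global minimizers, placed symmetrically about $\lambda$.

### 3.3. Anchored Residuals with Several Regressors

With a second regressor, the residual can oscillate along the level sets of the guide. Such residuals favor exponents of large magnitude, and this changes the answer.

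**Theorem 4.** *Assume A1 with $D\ge2$, and compare exponents on $\mathcal R_0$.*

*(a) No exponent is uniformly best, and the set of admissible exponents is unbounded.*

*(b) Let $\omega\equiv1$ and let $g$ be a Box–Cox guide with parameter $\lambda$. Then $\alpha$ is admissible if and only if $\lambda(\alpha-\lambda)\ge0$. Every other $\alpha$ is dominated by $2\lambda-\alpha$. Indeed, with $\nabla_\perp$ denoting the part of the gradient orthogonal to $\theta_2$,*

$$J_\alpha(r)-J_{2\lambda-\alpha}(r)=8\lambda(\lambda-\alpha)\int_G|\nabla\ln g|^2\,|\nabla_\perp r|^2dx. \tag{8}$$

For unweighted loss and a linear guide that varies by a factor of at most $e^{2\pi}$, the admissible set is therefore $\{1\}$ with one regressor and $[1,\infty)$ with two or more.

### 3.4. The Feasible Estimator

We return to $D=1$ and allow the guide and the anchor to be estimated from the sample used for smoothing.

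**Assumption A2.** 1. The pairs $(y_i,x_i)$ are independent and identically distributed; 2. $x_i$ has support $G$ and a density $f$ that is positive and continuous on $G$; 3. $m\in C^2(G)$ and $E(\varepsilon_i^2\mid x_i)$ is bounded; 4. $K$ is a symmetric Lipschitz density supported in $[-1,1]$; 5. $h_n=cn^{-1/5}$ with $c>0$.

**Assumption A3.** 1. $\|\hat g-g\|_{C^3(G)}=o_p(1)$; 2. $\|\hat H-H\|_{C^2(G)}=o_p(1)$ for a nonrandom $H\in C^2(G)$.

A3.1 holds if the guide's parameter estimate converges in probability, and the guide and its first three $x$-derivatives are jointly continuous in $x$ and the parameter. Taking $\hat H=H=0$ in A3.2 gives the original estimator (1).

For each $\alpha$, let $\mathcal H_\alpha$ be the span of

$$g(x)^\alpha x^j\qquad\text{and}\qquad g(x)^\alpha\int_a^x\frac{(x-s)s^j}{\omega(s)g(s)^{2\alpha}}\,ds,\qquad j=0,1 .$$

For $\omega\equiv1$, $\mathcal H_0$ is the space of cubics. We write $\mathrm{ISE}(\tilde m)=\int_G(\tilde m-m)^2\omega\,dx$.

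**Theorem 5.** *Assume A1 with $D=1$, A2, and A3.*

*(a) Let $V_n=n^{4/5}\int_G(\sum_iw_i(x)\varepsilon_i)^2\omega\,dx$, which depends on none of $\alpha$, $\hat g$, and $\hat H$. For every $\alpha$,*

$$n^{4/5}\,\mathrm{ISE}\big(\hat m_H(\cdot,\alpha)\big)=\tfrac14c^4\sigma_K^4\,J_\alpha(r-H)+V_n+o_p(1). \tag{9}$$

*(b) For every $\alpha$, $\mathcal H_\alpha\cap\mathcal R_0=\{0\}$. Suppose that the conditions of Theorem 2(a) hold and that $H$ is the anchor of $r$ in $\mathcal H_\alpha$. Then $J_\lambda(r-H)\le J_\alpha(r)$. If $\alpha\ne\lambda$ and $J_\alpha(r)>0$, the inequality is strict and*

$$\Pr\Big(\mathrm{ISE}\big(\hat m_H(\cdot,\lambda)\big)<\mathrm{ISE}\big(\hat m(\cdot,\alpha)\big)\Big)\to1 .$$

To construct $\hat H$, replace $g$ by $\hat g$, and replace $m$ and $m'$ at the endpoints by the LL intercepts and slopes. These are consistent under A2 (see Fan and Gijbels, 1996, Ch. 3). The anchor's coefficients solve a nonsingular $4\times4$ linear system that depends continuously on these inputs, so A3.2 follows. No estimate of $m''$ is needed.

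Part (b) imposes no boundary condition on $m$. Under the conditions of Theorem 2(a), each member of the original class is matched or beaten, for all regressions, by an anchored estimator with the single exponent $\lambda$.

The gain has two parts. Anchoring in $\mathcal H_\alpha$ is an orthogonal projection in the metric of the bias, which is the device of Lee et al. (2020); low-dimensional boundary adjustments also appear in Eubank and Speckman (1990). The further gain from replacing $\alpha$ by $\lambda$ comes from Theorem 2.

## 4. EXAMPLES

Table 1 applies Theorem 2 to some common nonconstant positive guides.

**TABLE 1** Best exponents for anchored residuals, one regressor

| Guide $g$ | Weight $\omega$ | $\lambda$ | A uniformly best exponent exists |
|---|---|---|---|
| $\theta_1+\theta_2x$ | $1$ | $1$ | iff $\max g/\min g\le e^{2\pi}$ |
| $\theta_1+\theta_2x$ | $g^{-2}$ | $2$ | iff $\max g/\min g\le e^{2\pi}$ |
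| $\exp(\theta_1+\theta_2x)$ | $1$ | $0$ | always |
| $\exp(\theta_1+\theta_2x)$ | $g^{-2}$ | $1$ | always |
| $\theta_1x^{\theta_2}$, with $a>0$ | $1$ | $1/\theta_2$ | iff $b/a\le e^{2\pi}$ |
| $(1+e^{-\theta_1-\theta_2x})^{-1}$ | $1$ | $g/(1-g)$ | never |

*A logistic guide:* In the last row, $\lambda$ is the odds predicted by the guide. Here $\dot\lambda=\lambda(1+\lambda)$, $\kappa=-\lambda^2/4-\lambda/2$, and $\dot\kappa=-(1+\lambda)\dot\lambda/2$. Suppose that $g$ rises from $0.1$ to $0.3$ over $G$. Then $A=27/28$, we may take $M=5/7$, and $\tau=2\ln3/\pi<0.7$. Hence $A\tau^2+M\tau<1$.

By Theorem 3(c), the admissible set on $\mathcal R_0$ is exactly $[1/9,\,3/7]$. Both the additive and the multiplicative corrections are inadmissible, so the larger class of MMU is needed here.

*The size of the gain:* For a linear guide, $\omega\equiv1$, and nonzero $r\in\mathcal R_0$, we show in the Appendix that

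$$1<\frac{J_0(r)}{J_1(r)}\le1+\frac{2}{1/4+\pi^2/\Lambda^2}. \tag{10}$$

In their Section 3.1, MMU use the guide $\theta x$ on $[0.6,1]$ and on $[0.4,1]$. They find that changing the exponent reduces the integrated squared bias, relative to $\alpha=0$, by factors of $13.2$ and $2.71$. By Corollary 1 and (10), no exponent achieves a factor above $1.06$ or $1.17$, respectively, for any anchored residual. Gains of the size they report therefore require a guide that misses the level or slope of the regression at an endpoint.

## 5. CONCLUSION

Whether the exponents of the MMU class can be ranked in advance depends on the boundary. Without a boundary condition they are all admissible. With an anchored residual, one regressor, and unweighted loss, a uniformly best exponent exists precisely for Box–Cox guides within the threshold $e^{2\pi}$, and it is the Box–Cox parameter. Within that threshold a linear guide calls for the multiplicative correction, while an exponential guide always calls for the additive one. With several regressors, no exponent is best.

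These comparisons concern leading asymptotic terms at each fixed regression function. We make no claim about finite samples, and we have constructed a feasible anchor only for one regressor.

## 6. APPENDIX

We use two forms of Wirtinger's inequality (Hardy et al., 1952, Ch. 7). Let $z$ be $C^1$ on an interval of length $l$. If $z$ vanishes at one end, then $\int z^2\le(2l/\pi)^2\int\dot z^2$. If it vanishes at both ends, then $\int z^2\le(l/\pi)^2\int\dot z^2$, with equality only for multiples of the half sine wave. When $D=1$, an integral over $\partial G$ means a sum over the endpoints.

**Proof of Lemma 1.** Put $u=\omega^{1/2}r$, $p=\nabla\phi_\alpha$, and $q=|p|^2-\operatorname{div}p$. Then

$$\omega^{1/2}B_\alpha r=e^{\phi_\alpha}\Delta(e^{-\phi_\alpha}u)=\Delta u-2p\cdot\nabla u+qu .$$

The divergence theorem gives

$$\int_G\Delta u\;p\cdot\nabla u=\int_{\partial G}\Big(\partial_\nu u\;p\cdot\nabla u-\tfrac12p\cdot\nu\,|\nabla u|^2\Big)+\int_G\Big(\tfrac12\operatorname{div}p\,|\nabla u|^2-\nabla u^\top\nabla^2\phi_\alpha\nabla u\Big),$$

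$$\int_Gqu\Delta u=\int_{\partial G}qu\,\partial_\nu u-\int_G\big(q|\nabla u|^2+u\nabla q\cdot\nabla u\big).$$

Expanding the square in (2) and substituting, we obtain

$$J_\alpha(r)=\int_G(\Delta u)^2+4\int_G\nabla u^\top S_\alpha\nabla u+\int_{\partial G}\big(2p\cdot\nu\,|\nabla u|^2-4\partial_\nu u\;p\cdot\nabla u\big)+E_\alpha(u), \tag{11}$$

where

$$E_\alpha(u)=\int_G\big(q^2u^2-4qu\,p\cdot\nabla u-2u\nabla q\cdot\nabla u\big)+2\int_{\partial G}qu\,\partial_\nu u .$$

The first term of (11) does not depend on $\alpha$. Hence $J_\gamma-J_\alpha$ is a quadratic form in $u$ that is continuous in the $C^1$ norm. Also, $E_\alpha(u_N)\to0$ whenever $u_N\to0$ uniformly and $\nabla u_N$ is uniformly bounded. We first ignore the constraints defining $\mathcal R$.

(a) Take $u_N=N^{-1}\chi(x)\sin(N\xi\cdot x)$, where $\xi\ne0$ and $\chi$ is smooth with compact support in the interior of $G$. By (11) and the Riemann–Lebesgue lemma,

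$$J_\gamma-J_\alpha\to2\int_G\chi^2\,\xi^\top(S_\gamma-S_\alpha)\xi .$$

The limit is nonpositive for all $\chi$ and $\xi$. This proves (a) in the interior, and continuity extends it to $G$.

(b) Let $\mu\in C^\infty(G)$ be positive in the interior, with $\mu=0$ and $\nabla\mu=-\nu$ on $\partial G$. Take $u_N=\chi\mu e^{-N\mu}$ with $\chi\in C^\infty(G)$. Then $u_N\to0$ uniformly. Its gradient is uniformly bounded, tends to zero at each interior point, and equals $-\chi\nu$ on $\partial G$. By dominated convergence,

$$J_\gamma-J_\alpha\to-2\int_{\partial G}\chi^2\,\partial_\nu(\phi_\gamma-\phi_\alpha).$$

The limit is nonpositive for all $\chi$, which proves (b).

It remains to impose the constraints. We may assume the $s_j$ linearly independent, and choose smooth $e_j$ with compact interior support such that $\int e_js_l=1\{j=l\}$. Replace $r_N=\omega^{-1/2}u_N$ by $r_N-\sum_j(\int r_Ns_j)e_j$, which lies in $\mathcal R$. The correction tends to zero in $C^1$ and $r_N$ is bounded in $C^1$, so both limits are unchanged. ∎

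**Proof of Theorem 1.** Suppose that $\gamma$ is at least as good as $\alpha$ on $\mathcal R$. Put

$$\psi=\phi_\gamma-\phi_\alpha=(\gamma-\alpha)\ln g,\qquad W=\exp\big((1-D/2)(\phi_\gamma+\phi_\alpha)\big).$$

Since $\operatorname{tr}S_\alpha=\Delta\phi_\alpha+(1-D/2)|\nabla\phi_\alpha|^2$, Lemma 1(a) gives

$$\operatorname{div}(W\nabla\psi)=W\operatorname{tr}(S_\gamma-S_\alpha)\le0\quad\text{on }G.$$

Lemma 1(b) gives $W\partial_\nu\psi\ge0$ on $\partial G$. The integrals of these two continuous functions are equal by the divergence theorem, so both functions vanish. Therefore

$$\int_GW|\nabla\psi|^2=\int_{\partial G}\psi W\partial_\nu\psi-\int_G\psi\operatorname{div}(W\nabla\psi)=0 .$$

Thus $\psi$ is constant. Since $g$ is not, $\gamma=\alpha$. ∎

**Proof of Lemma 2.** Reflecting $x$ leaves $\lambda$, $\kappa$, and $z$ unchanged as functions of $t$, so we may assume $P>0$. Then $dx=P\,dt$. Write $g^{-\alpha}r=P^{1/2}v(t)$. Differentiating twice in $x$,

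$$(g^{-\alpha}r)'=P^{-1/2}\big(\dot v+\tfrac12P'v\big),\qquad (g^{-\alpha}r)''=P^{-3/2}(\ddot v-\kappa v).$$

Hence $J_\alpha(r)=\int_Te^{2\Phi}(\ddot v-\kappa v)^2dt$, where $e^\Phi=\omega^{1/2}g^\alpha/P$. We have $e^\Phi v=z$ and $\dot\Phi=P\omega'/(2\omega)+\alpha-P'=\beta$. This proves (5).

Let $\zeta=\dot z-\beta z$. The expression squared in (5) is $\dot\zeta-\beta\zeta-\kappa z$. Its derivative in $\alpha$ is $-2\zeta$, because $z$ does not depend on $\alpha$. Both $z$ and $\zeta$ vanish at the ends of $T$, so

$$\frac14\frac{\partial J_\alpha}{\partial\alpha}=-\int(\dot\zeta-\beta\zeta-\kappa z)\zeta=\int\beta\zeta^2+\int\kappa z\zeta .$$

Integration by parts gives

$$\int\beta\zeta^2=\int\big(\beta\dot z^2+(\beta^3+2\beta\dot\beta)z^2\big),\qquad\int\kappa z\zeta=-\int\big(\tfrac12\dot\kappa+\kappa\beta\big)z^2 .$$

Since $\dot\beta=-\dot\lambda$, (6) follows. ∎

**Proof of Theorem 2.** We begin with (b). Integrating (6) from $\lambda$ to $\alpha$ gives (7).

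As $r$ ranges over $\mathcal R_0$, $z$ ranges over the $C^2$ functions that vanish with their first derivative at both ends of $T$. For $z\neq0$ let $\rho=\int\dot z^2/\int z^2$. We claim that $\rho$ has range $(\pi^2/\Lambda^2,\infty)$. The lower bound is Wirtinger's inequality, and it is strict because the half sine wave has nonzero slope at the ends. It is approached by approximating that wave in $H^1$ by smooth functions with compact interior support. Oscillating functions make $\rho$ arbitrarily large. Intermediate values are attained by continuity along the segment joining two linearly independent functions.

Put $s=(\alpha-\lambda)^2$ and $d=\kappa-\rho$. Then $d$ has range $(-\infty,\kappa-\pi^2/\Lambda^2)$, and (7) reads

$$J_\alpha(r)-J_\lambda(r)=\big((s-d)^2-d^2\big)\int z^2 .$$

Since $d<\delta^2$, the right side is strictly increasing in $s$ on $[\delta^2,\infty)$ for every $r\ne0$. Hence $\lambda+\delta$ dominates every $\alpha$ with $|\alpha-\lambda|>\delta$. If $\delta=0$, this shows that $\lambda$ is uniformly best, with the strict inequality claimed in (a).

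Now let $\delta>0$ and $s\le\delta^2$. If $(\gamma-\lambda)^2=s$, then $J_\gamma=J_\alpha$ on $\mathcal R_0$. Otherwise we can choose $r$ so that $d$ is closer to $s$ than to $(\gamma-\lambda)^2$, and then $J_\alpha(r)<J_\gamma(r)$. Thus $\alpha$ is admissible, which proves (b). Every $\gamma$ is beaten in this way by some such $\alpha$, so no exponent is uniformly best when $\delta>0$.

To finish (a), suppose that $\alpha_0$ is uniformly best for an arbitrary $g$ satisfying A1. Put $\eta=g'/g$. For $D=1$ we have $S_\alpha=\phi_\alpha''+\frac12(\phi_\alpha')^2$, so

$$\frac{\partial S_\alpha}{\partial\alpha}=\eta'+\phi_\alpha'\eta=e^{-\phi_\alpha}\big(e^{\phi_\alpha}\eta\big)'. \tag{12}$$

By Lemma 1(a), $\alpha_0$ minimizes $S_\alpha(x)$ for every $x$. Hence $e^{\phi_{\alpha_0}}\eta$ is constant, and the constant is nonzero by A1.3. It follows that $g'$ has no zero and that $P$ is proportional to $e^{\phi_{\alpha_0}}$. Therefore

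$$P'=P\phi_{\alpha_0}'=\frac{P\omega'}{2\omega}+\alpha_0,$$

which says that $\lambda\equiv\alpha_0$.

Finally, $\partial J_\alpha(r)/\partial\alpha$ vanishes at $\alpha_0$ for every $r\in\mathcal R_0$. By (6), $\int\dot\kappa z^2=0$ for every smooth $z$ with compact interior support, so $\kappa$ is constant. The first part of the proof now forces $\delta=0$. ∎

**Proof of Corollary 1.** Let $\omega\equiv1$ and $g'\ne0$. For a constant $\lambda_0$,

$$(g^{\lambda_0-1}g')'=g^{\lambda_0-2}(g')^2\big(\lambda_0-\lambda(x)\big).$$

Thus $\lambda$ is constant exactly when $g$ is a Box–Cox guide with that parameter. A nonconstant Box–Cox guide has $g'\neq0$, $P'=\lambda$, and $\kappa=\lambda^2/4$. The condition $\kappa\Lambda^2\le\pi^2$ becomes $|\lambda|\Lambda\le2\pi$, and Theorem 2 gives the result. ∎

**Proof of Theorem 3.** (a) By (4) and (12), $\partial S_\alpha/\partial\alpha=(\alpha-\lambda)/P^2$. So for each $x\in G$, $S_\alpha(x)$ has the unique minimizer $\lambda(x)$. By Lemma 1(a), no other exponent is at least as good as $\lambda(x)$, which is therefore admissible.

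For all $\alpha$ beyond some $\alpha_1$, the coefficients of $\dot z^2$ and $z^2$ in (6) are positive throughout $T$. Hence $\alpha_1$ dominates every larger exponent. For sufficiently negative $\alpha$ both coefficients are negative, and the same argument applies.

(b) Differentiating (6) and using $\rho>\pi^2/\Lambda^2$, we have for $r\ne0$

$$\frac14\frac{\partial^2J_\alpha}{\partial\alpha^2}=\int\big(\dot z^2+(3\beta^2-\kappa-2\dot\lambda)z^2\big)\ge(\rho-A)\int z^2>0 .$$

So $J_\alpha(r)$ is a strictly convex quartic in $\alpha$, with a unique minimizer $\alpha^*(r)$. The set $I$ of these minimizers is bounded, by the proof of (a). It is an interval, because $\alpha^*$ is continuous along the segment joining two linearly independent residuals. An exponent outside the closure $\bar I$ is dominated by the nearest point of $\bar I$.

Conversely, let $\bar\alpha\in\bar I$, and choose $r_N$ with $\alpha^*(r_N)\to\bar\alpha$. Define the polynomials

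$$Q_N(\alpha)=c_N\big(J_\alpha(r_N)-J_{\bar\alpha}(r_N)\big),$$

where $c_N>0$ makes the coefficient vector of $Q_N$ a unit vector. A subsequence converges to a nonzero convex polynomial $Q$ with $Q(\bar\alpha)=0$. Since $Q_N(\alpha)\ge Q_N(\alpha^*(r_N))\to0$, we have $Q\ge0$. Such a polynomial has only one zero. Thus, for any $\gamma\ne\bar\alpha$, $J_\gamma(r_N)>J_{\bar\alpha}(r_N)$ for some $N$, and $\bar\alpha$ is admissible.

(c) Let $\alpha\notin[\min\lambda,\max\lambda]$. Then $|\beta|$ is smooth, positive, and monotone. Each nonempty set $\{|\beta|>s\}$ is an interval containing an end of $T$, where $z=0$. On that interval $\int z^2\le\tau^2\int\dot z^2$. Integrating over $s>0$ gives

$$\int_T|\beta|z^2\le\tau^2\int_T|\beta|\dot z^2 .$$

Since $\dot\beta=-\dot\lambda$ does not change sign, integration by parts and the Cauchy–Schwarz inequality give

$$\int|\dot\lambda|z^2=\Big|\int\dot\beta z^2\Big|=2\Big|\int\beta z\dot z\Big|\le2\tau\int|\beta|\dot z^2 .$$

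Substituting both bounds in (6), we find for $r\ne0$

$$\frac{\operatorname{sign}\beta}{4}\,\frac{\partial J_\alpha}{\partial\alpha}\ge(1-A\tau^2-M\tau)\int|\beta|\dot z^2+\int|\beta|^3z^2>0 .$$

Hence $\alpha$ is dominated by the nearer of $\min\lambda$ and $\max\lambda$. Together with (a), this proves (c). ∎

**Proof of Theorem 4.** (a) Fix a point where $\nabla g\ne0$. Let $e$ be the unit vector along $\nabla g$ there, and let $\xi$ be a unit vector orthogonal to $e$. The coefficient of $\alpha^2$ in $S_\alpha$ is $|\nabla\ln g|^2(ee^\top-\frac12I)$. Hence there are constants $c_1,c_2,\lambda_1,\lambda_2$ such that

$$e^\top S_\alpha e=c_1+\tfrac12|\nabla\ln g|^2(\alpha-\lambda_1)^2,\qquad\xi^\top S_\alpha\xi=c_2-\tfrac12|\nabla\ln g|^2(\alpha-\lambda_2)^2 .$$

By Lemma 1(a), if $\gamma$ is at least as good as $\alpha$, then

$$|\gamma-\lambda_1|\le|\alpha-\lambda_1|\qquad\text{and}\qquad|\gamma-\lambda_2|\ge|\alpha-\lambda_2|. \tag{13}$$

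For fixed $\gamma$ the second inequality fails when $\alpha$ is large, so no $\gamma$ is uniformly best.

Suppose that $\lambda_1>\lambda_2$ and $\alpha\ge\lambda_1$. The first inequality puts $\gamma$ in $[2\lambda_1-\alpha,\alpha]\subset(2\lambda_2-\alpha,\alpha]$, and the second then forces $\gamma=\alpha$. So every $\alpha\ge\lambda_1$ is admissible. Symmetrically, if $\lambda_1<\lambda_2$, every $\alpha\le\lambda_1$ is admissible.

If $\lambda_1=\lambda_2$, only $2\lambda_1-\alpha$ can dominate $\alpha$. Two exponents cannot dominate each other, so at least one member of each such pair is admissible. In all three cases the admissible set is unbounded.

(b) Rotate the coordinates so that $g$ depends only on the first, and put $\eta=\partial_1\ln g$. Then $\eta$ has no zero and $\partial_1\eta=-\lambda\eta^2$. In (11) we have $p=(\alpha\eta,0,\dots,0)^\top$, $q=\alpha(\alpha+\lambda)\eta^2$, and

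$$S_\alpha=\tfrac12\eta^2\operatorname{diag}\big(\alpha(\alpha-2\lambda),-\alpha^2,\dots,-\alpha^2\big).$$

For $r\in\mathcal R_0$ the boundary terms vanish, and $E_\alpha(r)=\int_G(q^2+2\operatorname{div}(qp)+\Delta q)r^2$. Since $\partial_1\eta^3=-3\lambda\eta^4$ and $\partial_1^2\eta^2=6\lambda^2\eta^4$, we obtain

$$\begin{aligned}J_\alpha(r)=\int_G\Big\{&(\Delta r)^2+2\alpha(\alpha-2\lambda)\eta^2(\partial_1r)^2-2\alpha^2\eta^2|\nabla_\perp r|^2\\&+(\alpha+\lambda)\alpha(\alpha-2\lambda)(\alpha-3\lambda)\eta^4r^2\Big\}dx .\end{aligned}$$

Only the third term changes when $\alpha$ is replaced by $2\lambda-\alpha$. This gives (8), and hence the domination when $\lambda(\alpha-\lambda)<0$.

In (13) we now have $\lambda_1=\lambda$ and $\lambda_2=0$. For $\lambda\ne0$, the proof of (a) shows that all remaining exponents are admissible. For $\lambda=0$, only $-\alpha$ could dominate $\alpha$, and $J_{-\alpha}=J_\alpha$ by (8). ∎

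**Proof of Theorem 5.** (a) Write $h=h_n$, and let $C$ denote a generic constant. Bernstein's inequality and a covering argument, as in Lemma 1(a) of MMU, give, uniformly in $x\in G$ and for $j=0,1,2,3$,

$$\frac1{nh}\sum_iK\Big(\frac{x_i-x}h\Big)\Big(\frac{x_i-x}h\Big)^j=f(x)\int_{(a-x)/h}^{(b-x)/h}v^jK(v)\,dv+o_p(1).$$

For large $n$ the range of integration contains $[0,1]$ or $[-1,0]$. So with probability tending to one, the normalized LL design matrices have uniformly bounded inverses. On an event determined by the design, whose probability tends to one, we therefore have for all $x\in G$

$$\sum_iw_i(x)=1,\quad\sum_iw_i(x)(x_i-x)=0,\quad\sum_i|w_i(x)|\le C,\quad|w_i(x)|\le\frac{C}{nh}1\{|x_i-x|\le h\}. \tag{14}$$

Also, $h^{-2}\sum_iw_i(x)(x_i-x)^2=\sigma_K^2+o_p(1)$ uniformly on $[a+h,b-h]$.

Let $\hat F=\hat g^{-\alpha}(m-\hat g-\hat H)$ and $F=g^{-\alpha}(r-H)$. By A3, $\|\hat F-F\|_{C^2}=o_p(1)$. From (3), $\hat m_H(x,\alpha)-m(x)=I_{1n}(x)+I_{2n}(x)$, where

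$$I_{1n}(x)=\hat g(x)^\alpha\Big(\sum_iw_i(x)\hat F(x_i)-\hat F(x)\Big),\qquad I_{2n}(x)=\sum_iw_i(x)\varepsilon_i\Big(\frac{\hat g(x)}{\hat g(x_i)}\Big)^\alpha .$$

The modulus of continuity of $\hat F''$ at scale $h$ is $o_p(1)$. Taylor's theorem and (14) give, uniformly on $G$,

$$I_{1n}(x)=\tfrac12g(x)^\alpha F''(x)\sum_iw_i(x)(x_i-x)^2+o_p(h^2).$$

The two boundary strips have total length $2h$, and $I_{1n}=O_p(h^2)$ uniformly on them. Writing $\|\cdot\|$ for the $L^2(G)$ norm, we conclude that

$$\big\|I_{1n}-\tfrac12h^2\sigma_K^2B_\alpha(r-H)\big\|=o_p(h^2).$$

Next, let $N_j(x)=\sum_iw_i(x)(x_i-x)^j\varepsilon_i$. Taking second moments conditionally on the design and using (14),

$$\|N_j\|=O_p\big(h^j(nh)^{-1/2}\big)=O_p(h^{j+2}),\qquad\Big\|\sum_i|w_i(\cdot)\varepsilon_i|\Big\|=O_p(1).$$

By A3.1, uniformly over $|x_i-x|\le h$,

$$\Big(\frac{\hat g(x)}{\hat g(x_i)}\Big)^\alpha=1+\hat c_1(x)(x_i-x)+\hat c_2(x)(x_i-x)^2+O_p(h^3),$$

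with $\sup_G|\hat c_j|=O_p(1)$. Hence $\|I_{2n}-N_0\|=O_p(h^3)$. Combining the two expansions and using $\|N_0\|=O_p(h^2)$,

$$\mathrm{ISE}\big(\hat m_H(\cdot,\alpha)\big)=\int_G\Big(N_0+\tfrac12h^2\sigma_K^2B_\alpha(r-H)\Big)^2\omega\,dx+o_p(h^4).$$

The cross term equals $h^2\sigma_K^2\sum_i\varepsilon_i\int_Gw_iB_\alpha(r-H)\,\omega\,dx$. By (14), each integral is at most $C/n$ in absolute value. The cross term is therefore $O_p(h^2n^{-1/2})=o_p(h^4)$, which proves (9).

(b) A function $H$ belongs to $\mathcal H_\alpha$ exactly when $\omega g^\alpha B_\alpha H$ is affine in $x$. For such $H$ and any $r_0\in\mathcal R_0$, two integrations by parts give

$$\int_G(B_\alpha H)(B_\alpha r_0)\,\omega\,dx=\int_G(\omega g^\alpha B_\alpha H)\,(g^{-\alpha}r_0)''\,dx=0. \tag{15}$$

If $H\in\mathcal H_\alpha\cap\mathcal R_0$, taking $r_0=H$ shows that $g^{-\alpha}H$ is affine. Its level and slope vanish at $a$, so $H=0$.

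Now let $H$ be the anchor of $r$ and put $r_0=r-H$. By (15) and Theorem 2(a),

$$J_\alpha(r)=J_\alpha(H)+J_\alpha(r_0)\ge J_\alpha(r_0)\ge J_\lambda(r_0).$$

Suppose that $\alpha\ne\lambda$ and $J_\alpha(r)>0$. If $r_0\ne0$, the last inequality is strict. If $r_0=0$, then $J_\lambda(r_0)=0<J_\alpha(r)$.

Finally, apply (9) to both estimators, with $\hat H=H=0$ for $\hat m(\cdot,\alpha)$. The term $V_n$ cancels, and

$$n^{4/5}\Big(\mathrm{ISE}\big(\hat m(\cdot,\alpha)\big)-\mathrm{ISE}\big(\hat m_H(\cdot,\lambda)\big)\Big)\xrightarrow{p}\tfrac14c^4\sigma_K^4\big(J_\alpha(r)-J_\lambda(r_0)\big)>0.\qquad∎$$

**Proof of (10).** Here $\lambda=1$ and $\kappa=1/4$. With $\rho$ as in the proof of Theorem 2, (7) gives $J_0-J_1=2(\rho+\frac14)\int z^2>0$. By (5) and the Cauchy–Schwarz inequality,

$$\big(\rho+\tfrac14\big)\int z^2=-\int z\big(\ddot z-\tfrac14z\big)\le\Big(J_1\int z^2\Big)^{1/2}.$$

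Hence $(J_0-J_1)/J_1\le2/(\rho+\frac14)$, and (10) follows from $\rho>\pi^2/\Lambda^2$. ∎
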